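\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{\rule{2mm}{2mm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf Quadratic Approximation of the Quadratic Inference Function
without a Rank Condition}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

Pilla and Loader (2005) based the large-sample theory of the {\em
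quadratic inference function} (QIF) on a uniform quadratic
approximation, assuming that the extended score has a positive definite
covariance matrix. In standard logistic and Poisson models, this matrix
can be singular under the null hypothesis and nonsingular arbitrarily
close to it. For analytic link and variance functions we remove every
condition on its rank. We (1) approximate the QIF, with an explicit
error bound on the whole parameter space, by a compact family of
quadratics; (2) prove that one quadratic suffices if and only if the
rank is locally constant; (3) obtain the limit laws of the QIF estimator
and test statistic at any singularity, under the null hypothesis and
local alternatives; (4) give a modified test whose chi-squared limit is
unaffected by singularities; and (5) show that the usual test on one
degree of freedom can have asymptotic level arbitrarily close to one,
even when the working correlation structure is correct.

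\medskip
\noindent{\em Key Words:} Continuous updating; Extended score;
Generalized method of moments; Longitudinal data; Resolution of
singularities; Singular covariance matrix; Superefficiency.

\section{Introduction}
\label{sec-intro}

In a longitudinal study, the mean of the responses is usually easier to
model than their correlation. The QIF deals with the unknown correlation
by combining more estimating equations than there are parameters. Some
of these equations may become redundant at special parameter values, and
these are often the values that one wishes to test. This article
determines how the QIF behaves at such values.

For subject $i=1,\ldots,N$, let $Y_i\in\R^n$ be the vector of responses
and let $X_i=(X_{i1},\ldots,X_{in})$ collect the covariates
$X_{it}\in\R^q$. Given an inverse link $h$ and a variance function $v$,
put
\[
 \mu(x,\beta)=\{h(x_t^T\beta)\}_{t=1}^n,\qquad
 A(x,\beta)=\mathrm{diag}\{v(x_t^T\beta)\}_{t=1}^n .
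\]
The model is $E(Y_i\mid X_i)=\mu(X_i,\beta)$, with $\beta$ in a compact
set $\mB\subset\R^q$. We write $\nabla\mu$ for the $n\times q$ matrix of
derivatives in $\beta$ and $|\cdot|$ for the Euclidean norm. All
dimensions are fixed as $N\to\infty$.

\subsection{Background}

Qu, Lindsay and Li (2000) introduced the QIF as an alternative to the
estimating equations of Liang and Zeger (1986). It is a generalized
method of moments (GMM) criterion (Hansen, 1982) of the continuously
updated type (Hansen, Heaton and Yaron, 1996). The main theorem of Pilla
and Loader (2005, Theorem 5), henceforth PL, states that around the true
value $\beta_0$ the QIF satisfies
\begin{equation}
 \label{eq:PL}
 Q_N(\beta_0+N^{-1/2}\xi)=Q_N(\beta_0)+2\xi^TZ_N+\xi^TJ_0\,\xi+o_p(1),
\end{equation}
where $Z_N$ is asymptotically $N(0,J_0)$. From this they deduce a normal
limit for the estimator and chi-squared limits for tests. Like the
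classical GMM theory with estimated optimal weights (see also Pakes and
Pollard, 1989; Newey and Smith, 2004), they require the covariance
matrix of the scores to be positive definite. Lian (2016) showed that
invertibility is a nontrivial requirement for the QIF.

Several authors have since studied singular covariance matrices in GMM.
Pe\~naranda and Sentana (2012) modify the procedure to exploit a
singularity of known form. Andrews and Guggenberger (2019) construct new
tests that are robust to singularity. Moreira, Newey and Sharifvaghefi
(2026) show how to minimize the continuously updated criterion in a
given sample from a linear instrumental variables model, and note its
discontinuity at points where the rank drops. The closest work is that
of Grant (2013) and Grant and Smith (2019). They study the value of the
criterion along sequences tending to a singular true value, and obtain a
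chi-squared limit under a first-order condition on the singularity.

An estimator minimizes over all sequences at once, so its study requires
a uniform approximation. To our knowledge, neither such an approximation
nor the limit laws of the unmodified estimator and test statistic have
been available at a general point where the rank drops.

\subsection{Main Results}

The QIF depends on the estimating equations only through a linear space
$L(\beta)$ of functions of the covariates. We work with this space and
never invert the covariance matrix. The results are as follows.
\begin{enumerate}
\item The unit vectors of all the spaces $L(\beta)$ lie in finitely many
 Lipschitz families, whatever the corank or the order of the
 singularities (Section \ref{sec-score}). Section \ref{sec-fund}
 describes the limits of $L(\beta)$ as $\beta\to\beta_0$.
\item The principal result, Theorem \ref{thm:main}, replaces
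 (\ref{eq:PL}) by an expansion whose coefficients depend on $L(\beta)$.
 It needs no condition on the rank of the covariance matrix, and its
 error is $O_p\{N^{-1/2}(1+|\xi|)^3\}$ uniformly on $\mB$. Formula
 (\ref{eq:PL}) holds on bounded sets exactly when the rank is locally
 constant. It then extends to radius $o(N^{1/6})$, but in general not to
 the radius $o(N^{1/2})$ stated by PL.
\item The estimator and the test statistic always have limit laws. These
 come from a generalized least squares criterion plus an independent
 random penalty (Theorem \ref{thm:limit}). Under a correct working
 structure, the estimator is superefficient wherever the rank drops.
\item Freezing $L(\beta)$ at a pilot estimate restores the chi-squared
 limit along every convergent null sequence (Section \ref{sec-frozen}).
\item Section \ref{sec-ex} treats the exchangeable basis. In simple
 logistic or Poisson regression, a zero slope is estimated as exactly
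 zero with limiting probability $1/2$. In a multicenter Poisson model,
 the null limit of a statistic with one nominal degree of freedom is of
 the order of the number of centers.
\end{enumerate}

Three tools are borrowed from likelihood theory for singular models:
classes of normalized scores (e.g., Liu and Shao, 2003), resolution of
singularities as a way to control an empirical process (Watanabe, 2009),
and curve selection as a way to obtain a limiting cone (Drton, 2009).
There the singularity lies in the model. Here the parameter is regularly
identified, and the singularity lies in the weight matrix.

\subsection{The Quadratic Inference Function}

Let $M_1,\ldots,M_s$ be symmetric basis matrices, let $r=qs$, and define
the $n\times r$ matrix
\[
 B(x,\beta)=\left(A^{-1/2}M_1A^{-1/2}\nabla\mu,\ \ldots,\
 A^{-1/2}M_sA^{-1/2}\nabla\mu\right).
\]
With $e_i(\beta)=Y_i-\mu(X_i,\beta)$, the extended scores are
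$g_i(\beta)=B(X_i,\beta)^Te_i(\beta)$. Let $\bar g_N$ and $\widehat C_N$
be the sample means of $g_i$ and $g_ig_i^T$. The QIF is
\[
 Q_N(\beta)=N\,\bar g_N(\beta)^T\,\widehat C_N(\beta)^+\,\bar g_N(\beta),
\]
where $^+$ is the Moore--Penrose inverse. As PL observe, $\bar g_N$ lies
in the range of $\widehat C_N$, so the choice of generalized inverse is
immaterial.

For a linear space $L$ of $\R^n$-valued functions of $x$, define
\begin{equation}
 \label{eq:dual}
 Q_N(\beta,L)=\sup_{a\in L}\sum_{i=1}^N
 \left[2a(X_i)^Te_i(\beta)-\{a(X_i)^Te_i(\beta)\}^2\right]\in[0,N].
\end{equation}
Let $L(\beta)$ be the span of the columns of $B(\cdot,\beta)$.
Maximizing the quadratic in (\ref{eq:dual}) gives
$Q_N(\beta)=Q_N\{\beta,L(\beta)\}$, the dual form of Newey and Smith
(2004). In particular, $Q_N$ is a supremum of continuous functions of
$\beta$, so it attains its minimum on compact sets. A minimizer will
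always mean a measurable exact global minimizer.

\section{Large-Sample Properties of the Normalized Score Functions}
\label{sec-score}

To cover local alternatives, we let the distribution depend on $N$.

\begin{assumption}
\label{as1}
For each $N$, the pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.
The law of $X$ does not depend on $N$ and has support $\mX$. We have
$E(Y\mid X)=\mu(X,\beta_N)$, where $\beta_N\to\beta_0$, an interior point
of $\mB$. The error $\varepsilon=Y-\mu(X,\beta_N)$ satisfies
$\sup_NE|\varepsilon|^5<\infty$, and $\Omega_N(X)=\mathrm{cov}(Y\mid X)$
converges in $L^2$ to an almost surely positive definite matrix
$\Omega(X)$.
\end{assumption}

Put $\delta_N=|\beta_N-\beta_0|+(E|\Omega_N-\Omega|^2)^{1/2}$. We speak
of a {\em fixed law} when the distribution does not depend on $N$, so
that $\delta_N=0$.

\begin{assumption}
\label{as2}
The functions $h$ and $v>0$ are real-analytic on $\R$. For every
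compact $\mK\subset\R^q$ and every multi-index $\kappa$, the variable
$\sup_{\beta\in\mK}\{|\partial_\beta^\kappa B(X,\beta)|+
|\partial_\beta^\kappa\mu(X,\beta)|\}$ has moments of all orders.
\end{assumption}

The moment condition is automatic for bounded covariates. In the linear,
logistic and Poisson models it holds whenever $Ee^{c|X|}<\infty$ for all
$c$, and so for Gaussian covariates. Next comes the usual
identifiability condition.

\begin{assumption}
\label{as3}
The function $m(\beta)=E[B(X,\beta)^T\{\mu(X,\beta_0)-\mu(X,\beta)\}]$
vanishes in $\mB$ only at $\beta_0$, and
$D=-E\{B(X,\beta_0)^T\nabla\mu(X,\beta_0)\}$ has rank $q$.
\end{assumption}

These three assumptions are in force throughout. Nothing further is
assumed about the score covariance matrix
$\Sigma=E\{B(X,\beta_0)^T\Omega(X)B(X,\beta_0)\}$.

Let $\mH$ be the Hilbert space of functions $a:\mX\to\R^n$ with inner
product $\langle a,a'\rangle=E\{a(X)^T\Omega(X)a'(X)\}$ and norm
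$\|\cdot\|$. A continuous function of norm zero vanishes everywhere on
$\mX$. Regard $L(\beta)$ as a subspace of $\mH$, and put
\[
 L_0=L(\beta_0),\qquad d_0=\dim L_0=\mathrm{rank}\,\Sigma,\qquad
 d=\max_{\beta\in\mB}\dim L(\beta).
\]
Under a fixed law, $\dim L(\beta)$ is the rank of
$E\{g_1(\beta)g_1(\beta)^T\}$. Fix a closed cube $\mK$ whose interior
contains $\mB$.

We use three classical results of real-analytic geometry.
\begin{description}
\item[Noetherian property] (Frisch, 1967). The ring of functions that
 are real-analytic on some neighborhood of a compact cube is Noetherian.
\item[Resolution of singularities] (Hironaka, 1964; Bierstone and
 Milman, 1988, Section 4). Let $f\not\equiv0$ be analytic on a connected
 open set $U$ in Euclidean space. There are an analytic manifold
 $\widetilde U$ of the same dimension and a proper surjective analytic
 map $\pi:\widetilde U\to U$ with the following property. Each point of
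 $\widetilde U$ is the origin of local coordinates in which $f\circ\pi$
 is a monomial times a nowhere vanishing analytic function.
\item[Curve selection] (\L ojasiewicz, 1965). Let a set $S$ be defined
 near a point $z$ of its closure by finitely many analytic equations and
 inequalities. Then there is a continuous curve on $[0,1]$ that equals
 $z$ at $0$ and lies in $S$ on $(0,1]$.
\end{description}

\begin{lemma}[Reduction to finitely many design points]
\label{lem:finite}
There are $x^{(1)},\ldots,x^{(l)}\in\mX$ such that the matrix
$B^*(\beta)$ obtained by stacking the $B(x^{(j)},\beta)$ satisfies
\begin{equation}
 \label{eq:dom}
 |B(x,\beta)\lambda|\le C_x|B^*(\beta)\lambda|
 \qquad(x\in\mX,\ \beta\in\mK,\ \lambda\in\R^r)
\end{equation}
with finite constants $C_x$. Consequently
$\dim L(\beta)=\mathrm{rank}\,B^*(\beta)$ on $\mK$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of functions analytic near $\mK$. The rows
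of all the matrices $B(x,\cdot)$, $x\in\mX$, generate a submodule of
$\mathcal O^r$. By the Noetherian property, finitely many of these rows
generate it. Hence $B(x,\beta)=H_x(\beta)B^*(\beta)$ for a suitable
$B^*$, with $H_x$ analytic and so bounded on $\mK$. This gives
(\ref{eq:dom}), and shows that $B(\cdot,\beta)\lambda=0$ if and only if
$B^*(\beta)\lambda=0$.
\end{proof}

The minors of $B^*$ are analytic, so points with $\dim L(\beta)=d$ are
dense near $\beta_0$. The rank is therefore constant near $\beta_0$ if
and only if $d_0=d$.

When $d_0<d$, some combinations $B(\cdot,\beta)\lambda$ tend to zero as
$\beta\to\beta_0$. The QIF gives them full weight, because it is
invariant under rescaling. The next theorem controls them after
normalization. Let $I=[-1,1]^{q+r}$.

\begin{theorem}[Parametrization of the normalized scores]
\label{thm:chart}
For $k$ in a finite set, there are analytic maps $\varphi_k$ from a
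neighborhood of $I$ to $\mK$, multi-indices $\kappa_k$, and continuous
functions $a_{k,y}\in\mH$ of norm one, indexed by $y\in I$, such that:
\begin{enumerate}
\item[(i)] $|a_{k,y}(x)|\le F(x)$ and
 $|a_{k,y}(x)-a_{k,y'}(x)|\le F(x)|y-y'|$, where $F(X)$ has moments of
 all orders;
\item[(ii)] $a_{k,y}\in L\{\varphi_k(y)\}$ whenever $y^{\kappa_k}\ne0$;
\item[(iii)] for $\beta\in\mB$, each unit vector of $L(\beta)$ equals
 $\pm a_{k,y}$ for some $k,y$ with $\varphi_k(y)=\beta$ and
 $y^{\kappa_k}\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Resolve $f(\beta,\lambda)=|B^*(\beta)\lambda|^2$ on
$\mathrm{int}\,\mK\times\R^r$. This function is not identically zero,
since $D\neq0$. The set $\pi^{-1}(\mB\times\{|\lambda|=1\})$ is compact,
so finitely many coordinate cubes cover it. Rescale each cube to $I$,
with the coordinates valid on a neighborhood of $I$. On one such cube
write $\pi(y)=(\varphi(y),\lambda(y))$. Since $f\ge0$, we have
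$f\circ\pi=y^{2\kappa}u(y)$ with $u>0$.

Put $\Psi(x,y)=B\{x,\varphi(y)\}\lambda(y)$. By (\ref{eq:dom}),
$|\Psi(x,y)|\le C'_x|y^\kappa|$ on $I$. Thus the derivatives of
$\Psi(x,\cdot)$ in $y_j$ of order less than the $j$th entry $\kappa(j)$
of $\kappa$ vanish on $\{y_j=0\}$. Taylor's formula with integral
remainder, applied to each coordinate in turn, gives
\begin{equation}
 \label{eq:divide}
 \Psi(x,y)=y^\kappa\Phi(x,y),\qquad
 \Phi(x,y)=\frac1{\kappa!}\int(\partial_y^\kappa\Psi)
 (x,z_1y_1,\ldots,z_{q+r}y_{q+r})\,\nu(dz).
\end{equation}
Here $\nu$ is the product of the Beta$\{1,\kappa(j)\}$ laws, with a point
mass at $1$ when $\kappa(j)=0$. The constants $C'_x$ do not appear in
(\ref{eq:divide}). By the chain rule and Assumption \ref{as2}, $\Phi$
and its first derivatives in $y$ are bounded on $I$ by a function of $x$
with moments of all orders. Moreover, $\Phi$ is jointly continuous.

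The identity $\sum_j|\Phi(x^{(j)},y)|^2=u(y)$ holds where
$y^\kappa\ne0$, and hence on all of $I$ by continuity. As the $x^{(j)}$
belong to $\mX$, it follows that $\|\Phi(\cdot,y)\|>0$. This norm is
Lipschitz in $y$, and so is bounded away from zero on $I$. The functions
$a_y=\Phi(\cdot,y)/\|\Phi(\cdot,y)\|$ therefore satisfy (i), and (ii)
follows from (\ref{eq:divide}).

Finally, a unit vector of $L(\beta)$ is a multiple of
$B(\cdot,\beta)\lambda\neq0$ with $|\lambda|=1$. In one of the cubes,
$(\beta,\lambda)=\pi(y)$ for some $y$, and (\ref{eq:divide}) gives (iii).
\end{proof}

Let $\mA$ be the set of all $\pm a_{k,y}$, a compact subset of $\mH$. Let
$\mL$ be the set of subspaces of dimension between $1$ and $r$ whose unit
vectors all lie in $\mA$. It contains $L(\beta)$ for every $\beta\in\mB$.
We metrize $\mL$ by the operator norm of the difference of the orthogonal
projections. Then $L_j\to L$ if and only if the dimensions are eventually
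equal and suitable orthonormal bases converge. Hence $\mL$ is compact.

We shall repeatedly use the following standard fact. It follows from
symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996,
Lemma 2.3.1 and Corollary 2.2.8).

\begin{lemma}[Lipschitz classes]
\label{lem:lip}
Let $f_{N,\theta}$ be functions of $(Y,X)$, indexed by a fixed bounded
subset of a Euclidean space. Suppose that $|f_{N,\theta}|\le F_N$ and
$|f_{N,\theta}-f_{N,\theta'}|\le F_N|\theta-\theta'|$, where
$\sup_NEF_N^2<\infty$. Then the process
$N^{-1/2}\sum_i\{f_{N,\theta}(Y_i,X_i)-Ef_{N,\theta}\}$ is uniformly
$O_p(1)$ and is asymptotically equicontinuous in probability.
\end{lemma}

For $a$ in the span of $\mA$, define
\[
 W_N(a)=N^{-1/2}\sum_{i=1}^Na(X_i)^T\varepsilon_i,\qquad
 \Delta(a)=E\{\nabla\mu(X,\beta_0)^Ta(X)\}\in\R^q .
\]

\begin{theorem}[Asymptotic normality of the normalized scores]
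\label{thm:clt}
In $C(\mA)$, $W_N\tod W$, a centered Gaussian process with covariance
$\langle a,a'\rangle$. Almost surely, $W$ extends to a linear functional
on the span of $\mA$.
\end{theorem}

\begin{proof}
Lyapunov's theorem and $\Omega_N\to\Omega$ give convergence of the
finite-dimensional distributions. Lemma \ref{lem:lip} and Theorem
\ref{thm:chart}(i) give tightness of the processes indexed by
$(\pm,k,y)$. This compact index set maps continuously onto $\mA$, so
$C(\mA)$ is a closed subspace of its continuous functions. The functions
that respect all finite linear relations in $\mA$ form a further closed
subspace. It contains $W_N$, and hence $W$.
\end{proof}

\section{Fundamental Results for the Quadratic Inference Function}
\label{sec-fund}

This section prepares for the minimization of the QIF. We first show
that singularities do not slow the rate of convergence.

\begin{lemma}[Localization]
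\label{lem:rate}
There is a neighborhood $U\subset\mB$ of $\beta_0$ such that
\[
 N|\beta-\beta_N|^2\le O_p(1)\left[1+Q_N\{\beta,L(\beta')\}\right]
\]
uniformly over all pairs with $\beta'=\beta\in\mB$ or with
$\beta,\beta'\in U$.
\end{lemma}

\begin{proof}
Let $\bar g$ and $\widehat C$ be the first two sample moments of the
vectors $B(X_i,\beta')^Te_i(\beta)$, and let $m_N(\beta',\beta)=E\bar g$.
The integral mean value theorem gives
$m_N(\beta',\beta)=D_N(\beta',\beta)(\beta-\beta_N)$, where $D_N\to D$ as
$\beta',\beta,\beta_N\to\beta_0$. Hence, for some $c>0$, some small $U$
and all large $N$,
\[
 |m_N(\beta',\beta)|\ge c|\beta-\beta_N|\qquad(\beta,\beta'\in U).
\]
After decreasing $c$, this also holds for $\beta'=\beta\in\mB\setminus U$.
Indeed, there $m_N(\beta,\beta)\to m(\beta)$ uniformly and $|m|$ is
bounded away from zero. Uniformly in $\beta,\beta'$, we have
$|\bar g-m_N|=O_p(N^{-1/2})$ by Lemma \ref{lem:lip}, and
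$\mathrm{tr}\,\widehat C=O_p(1)$ by Markov's inequality. Finally,
$N|\bar g|^2\le Q_N\{\beta,L(\beta')\}\,\mathrm{tr}\,\widehat C$, because
$\bar g$ lies in the range of $\widehat C$.
\end{proof}

The limit of $L(\beta)$ may depend on the path along which $\beta$
approaches $\beta_0$. We record all the possibilities.

\medskip
\noindent{\em Definition:} For a linear subspace $V\subset\R^q$, let
$\Gamma_V\subset V\times\mL$ be the set of all limits of sequences
$(\xi_j,L(\beta_0+\epsilon_j\xi_j))$ with $\xi_j\in V$ and
$\epsilon_j\downarrow0$.

\begin{lemma}[The limiting spaces]
\label{lem:cone}
\hfill
\begin{enumerate}
\item[(i)] Every limit of $L(\beta)$ as $\beta\to\beta_0$ contains $L_0$.
 The set $\Gamma_V$ is closed, contains $(0,L_0)$, projects onto $V$,
 and is invariant under $(\xi,L)\mapsto(c\xi,L)$ for $c>0$.
\item[(ii)] If $(\xi,L)\in\Gamma_V$, there are $\xi_N\in V$ with
 $\xi_N\to\xi$ and $L(\beta_0+N^{-1/2}\xi_N)\to L$ along the full
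 sequence of sample sizes.
\item[(iii)] For Lebesgue almost every $\xi\in\R^q$ there is exactly one
 $L$ with $(\xi,L)\in\Gamma_{\R^q}$, and it has dimension $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim holds because
$B(\cdot,\beta)\lambda\to B(\cdot,\beta_0)\lambda$ in $\mH$. The others
follow from the definition and the compactness of $\mL$.

(ii) Let $l=\dim L$. Take a sequence defining $(\xi,L)$, with convergent
orthonormal bases, and represent the basis vectors as in Theorem
\ref{thm:chart}(iii). Along a subsequence the indices $k_1,\ldots,k_l$
are constant and the coordinates converge to $y_1^*,\ldots,y_l^*$. The
vectors $a_{k_j,y_j^*}$ form an orthonormal basis of $L$. Let $S$ be the
set of $(\epsilon,\xi',y_1,\ldots,y_l)\in(0,\infty)\times V\times I^l$
such that
\[
 \mathrm{rank}\,B^*(\beta_0+\epsilon\xi')\le l,\qquad
 \varphi_{k_j}(y_j)=\beta_0+\epsilon\xi',\qquad
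 y_j^{\kappa_{k_j}}\ne0\quad(j\le l).
\]
These are finitely many analytic conditions, and
$(0,\xi,y_1^*,\ldots,y_l^*)$ lies in the closure of $S$. Select a curve
in $S$ tending to this point. Near its end, the vectors $a_{k_j,y_j}$ are
linearly independent and lie in $L(\beta_0+\epsilon\xi')$, which has
dimension at most $l$. They therefore span this space, which
consequently tends to $L$. Along the curve $\epsilon$ is continuous and
positive and tends to zero. It thus takes the value $N^{-1/2}$ for every
large $N$, at points that tend to the end of the curve.

(iii) Choose $d$ columns of $B$ that are linearly independent at some
parameter value, and let $\omega(\beta)\in\bigwedge^d\mH$ be their
exterior product. By Assumption \ref{as2}, $\omega$ is infinitely
differentiable. Viewed as a function of $d$ design points, it is
pointwise analytic in $\beta$, and its derivatives can be computed
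pointwise. Hence not all of its derivatives vanish at $\beta_0$. Let
$\omega_k$, of degree $k\ge0$, be the first nonzero homogeneous term of
its Taylor series. The zero set of this polynomial is Lebesgue null.
If $\omega_k(\xi)\neq0$, then
$\epsilon^{-k}\omega(\beta_0+\epsilon\xi')\to\omega_k(\xi)$ as
$\epsilon\downarrow0$ and $\xi'\to\xi$. So any $L$ paired with $\xi$ has
dimension $d$, and the exterior product of a basis of $L$ is proportional
to $\omega_k(\xi)$. This determines $L$.
\end{proof}

\section{Estimation and Testing without a Rank Condition}
\label{sec-test}

\subsection{Quadratic Approximation of the Inference Function}

For a linear functional $w$ on $L$, let $\|w\|_L$ be the maximum of
$|w(a)|$ over the unit vectors of $L$. In terms of an orthonormal basis
$(a_j)$ of $L$, we have $\|w\|_L^2=\sum_jw(a_j)^2$. Define
\[
 Z_N(L)=-\sum_j\Delta(a_j)W_N(a_j),\qquad
 J(L)=\sum_j\Delta(a_j)\Delta(a_j)^T .
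\]
These do not depend on the basis and are continuous on $\mL$. In
particular,
\[
 J_0:=J(L_0)=D^T\Sigma^+D
\]
is the matrix in (\ref{eq:PL}) when $\Sigma$ is invertible. It is always
positive definite, since $\xi^T\Delta$ vanishes on $L_0$ only if
$D\xi=0$. Also $J(L)\ge J_0$ whenever $L\supset L_0$.

\begin{theorem}[Quadratic approximation without a rank condition]
\label{thm:main}
Let $\rho_N(\xi)=\delta_N+N^{-1/2}(1+|\xi|)$. Then
\begin{equation}
 \label{eq:main}
 Q_N(\beta_N+N^{-1/2}\xi,L)=\|W_N\|_L^2+2\xi^TZ_N(L)+\xi^TJ(L)\,\xi
 +O_p(1)(1+|\xi|)^2\rho_N(\xi),
\end{equation}
where the $O_p(1)$ factor is uniform over all $L\in\mL$ and all $\xi$
with $\beta_N+N^{-1/2}\xi\in\mB$. In particular, (\ref{eq:main}) holds for
the QIF itself with $L=L(\beta_N+N^{-1/2}\xi)$.
\end{theorem}

\begin{proof}
Write $\beta=\beta_N+N^{-1/2}\xi$ and $\rho=\rho_N(\xi)$. For $a\in\mA$,
put
\[
 U(a)=N^{-1/2}\sum_ia(X_i)^Te_i(\beta),\qquad
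 C(a)=N^{-1}\sum_i\{a(X_i)^Te_i(\beta)\}^2,
\]
and $u(a)=W_N(a)-\xi^T\Delta(a)$. Optimizing over the scale of $a$ in
(\ref{eq:dual}) shows that $Q_N(\beta,L)$ is the supremum of $U^2/C$ over
the unit vectors of $L$, with $0/0=0$. The quadratic in (\ref{eq:main})
equals $\|W_N-\xi^T\Delta\|_L^2$, the supremum of $u^2$ over the same
vectors.

Enlarge $F$ so that it also bounds $\mu$ and its first two derivatives on
$\mK$. The mean value theorem gives, with a constant $c$,
\begin{align*}
 \Big|U(a)-W_N(a)+\xi^T\frac1N\sum_i\nabla\mu(X_i,\beta_0)^Ta(X_i)\Big|
 &\le\frac{c|\xi|\rho}N\sum_iF(X_i)^2,\\
 \Big|C(a)-\frac1N\sum_i\{a(X_i)^T\varepsilon_i\}^2\Big|
 &\le\frac{c\rho}N\sum_iF(X_i)^3\{|\varepsilon_i|+F(X_i)\}.
\end{align*}
By Theorem \ref{thm:chart}(i) and Lemma \ref{lem:lip}, the two averages on
the left are within $O_p(N^{-1/2})$ of their means, uniformly on $\mA$.
For the second one we use that $EF^4|\varepsilon|^4$ is bounded, by
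H\"older's inequality. The means are $\Delta(a)$ and
$E(a^T\Omega_Na)=1+O(\delta_N)$. Hence there is a random variable
$K_N\ge1$ with $K_N=O_p(1)$ such that, for all $a$ and $\xi$,
\[
 |u|\le K_N(1+|\xi|),\qquad |U-u|\le K_N|\xi|\rho,\qquad |C-1|\le K_N\rho .
\]
We work on the event $K_N\delta_N\le1/4$, whose probability tends to one.
If $K_N\rho\le1/2$, then
\[
 |U^2/C-u^2|\le2|U^2-u^2|+2u^2|C-1|\le8K_N^3(1+|\xi|)^2\rho,
\]
and the same bound holds for the difference of the suprema. If
$K_N\rho>1/2$, then $N\le16K_N^2(1+|\xi|)^2$. By (\ref{eq:dual}), both
suprema then lie between $0$ and
$16K_N^2(1+|\xi|)^2\le32K_N^3(1+|\xi|)^2\rho$.
\end{proof}

\begin{remark}
This proof uses analyticity only through Theorem \ref{thm:chart}. If
$\dim L(\beta)=r$ on $\mB$, as PL assume, then the unit vectors are
already a Lipschitz family indexed by $\mB\times\{|\lambda|=1\}$. In that
case the proof needs only $h\in C^2$ and $v\in C^1$, with the
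corresponding moment bounds.
\end{remark}

\begin{corollary}[When one quadratic suffices]
\label{cor:iff}
Consider a fixed law.
\begin{enumerate}
\item[(i)] If $d_0=d$, then (\ref{eq:PL}) holds with $Z_N=Z_N(L_0)$ and
 the uniform error $O_p(1)N^{-1/2}(1+|\xi|)^3$. This is $o_p(1)$ on balls
 of radius $o(N^{1/6})$.
\item[(ii)] If $d_0<d$, then there is no sequence $Z_N=O_p(1)$ and no
 ball centered at zero on which (\ref{eq:PL}) holds uniformly.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) On a small ball around $\beta_0$, orthonormalizing $d$ fixed columns
gives a basis $a_j(\beta)=B(\cdot,\beta)\lambda_j(\beta)$ of $L(\beta)$
with $\lambda_j$ smooth. Lemma \ref{lem:lip}, applied to the derivatives
of $a_j$, shows that
$W_N\{a_j(\beta)-a_j(\beta_0)\}=O_p(1)|\beta-\beta_0|$. The same bound
holds for $\Delta$. Replacing $L(\beta)$ by $L_0$ thus changes the
quadratic in (\ref{eq:main}) by $O_p(1)(1+|\xi|)^2|\beta-\beta_0|$.
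Outside the ball this bound is trivial. Finally, (\ref{eq:main}) at
$\xi=0$ gives $Q_N(\beta_0)=\|W_N\|_{L_0}^2+O_p(N^{-1/2})$.

(ii) By density and compactness, there are $\beta'_N$ with
$|\beta'_N-\beta_0|\le1/N$ and $L(\beta'_N)\to L$, where $\dim L=d$. Since
$L\supset L_0$, Theorems \ref{thm:clt} and \ref{thm:main} give
\[
 Q_N(\beta'_N)-Q_N(\beta_0)\tod\|W\|^2_{L\ominus L_0}\sim\chi^2_{d-d_0},
\]
where $\ominus$ denotes the orthogonal complement. Under (\ref{eq:PL})
the limit would be zero.
\end{proof}

\begin{remark}
The radius in (i) is sharp, even when $\Sigma$ is invertible. Take
$n=q=s=1$, $X=M_1=1$, $h=v=\exp$, $\beta_0=0$ and Poisson responses with
sample mean $\bar Y$. Then
$Q_N(\beta)=N^2(\bar Y-e^\beta)^2/\sum_i(Y_i-e^\beta)^2$. At
$\xi=cN^{1/6}$, this equals $\{\xi-\sqrt N(\bar Y-1)\}^2+c^3+o_p(1)$. No
choice of the linear term removes $c^3$ for all $c$. So the radius
$o(N^{1/2})$ in the statement of PL needs correction. Their conclusions on
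estimation and testing require only bounded balls and are not affected.
\end{remark}

\subsection{Asymptotic Distribution of the Estimator}

For the rest of this section, let $\beta_N=\beta_0+N^{-1/2}\vartheta$ with
$\vartheta$ fixed. The limiting criterion is
$\mQ(\xi,L)=\|W-(\xi-\vartheta)^T\Delta\|_L^2$. Write
$|\xi|_0^2=\xi^TJ_0\,\xi$. For $L\supset L_0$, least squares in an
orthonormal basis of $L_0$ gives
\begin{equation}
 \label{eq:split}
 \mQ(\xi,L)=R+|\xi-\zeta|_0^2+\|W-(\xi-\vartheta)^T\Delta\|^2_{L\ominus L_0},
\end{equation}
where $\zeta\sim N(\vartheta,J_0^{-1})$ and $R\sim\chi^2_{d_0-q}$ are
independent functions of the restriction of $W$ to $L_0$. For $\xi\in V$,
define the penalty
\[
 \Pi_V(\xi)=\min_{L:\,(\xi,L)\in\Gamma_V}
 \|W-(\xi-\vartheta)^T\Delta\|^2_{L\ominus L_0}.
\]
It is finite and lower semicontinuous by Lemma \ref{lem:cone}(i). It
involves $W$ only at vectors orthogonal to $L_0$, so it is independent of
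$(\zeta,R)$.

\begin{theorem}[Limit law at an arbitrary singularity]
\label{thm:limit}
Almost surely, $R+|\xi-\zeta|_0^2+\Pi_V(\xi)$ has a unique minimizer
$\xi_V$ in $V$. Let $m_V$ be its minimum value. If $\widehat\beta_V$
minimizes $Q_N$ over $\mB\cap(\beta_0+V)$, then
\[
 \left(\sqrt N(\widehat\beta_V-\beta_0),\ Q_N(\widehat\beta_V)\right)
 \tod(\xi_V,m_V),
\]
jointly for any finite collection of subspaces $V$.
\end{theorem}

\begin{proof}
A minimizer exists because the function is lower semicontinuous and
coercive. Conditionally on the penalty, the function
\[
 z\mapsto\max_{\xi\in V}\{2\xi^TJ_0z-|\xi|_0^2-\Pi_V(\xi)\}
\]
is finite and convex on $\R^q$, and so is differentiable almost
everywhere. Each maximizer $\xi$ yields the subgradient $2J_0\xi$. Since
$\zeta$ has a density and is independent of the penalty, $\xi_V$ is almost
surely unique.

Put $\widehat\xi_N=\sqrt N(\widehat\beta_V-\beta_0)$. Theorem
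\ref{thm:main} gives $Q_N(\widehat\beta_V)\le Q_N(\beta_0)=O_p(1)$, so
$\widehat\xi_N=O_p(1)$ by Lemma \ref{lem:rate}. Hence
$(W_N,\widehat\xi_N,L(\widehat\beta_V),Q_N(\widehat\beta_V))$ is tight. Let
$(W,\xi',L',m')$ be a limit in law along a subsequence. Skorokhod's
representation and the relation
$L(\widehat\beta_V)=L(\beta_0+N^{-1/2}\widehat\xi_N)$ show that
$(\xi',L')\in\Gamma_V$ almost surely. Theorem \ref{thm:main} and the
continuity of $(w,L)\mapsto\|w\|_L$ give $m'=\mQ(\xi',L')$.

Now fix $(\xi,L)\in\Gamma_V$ and take $\xi_N$ from Lemma
\ref{lem:cone}(ii). Then
\[
 Q_N(\widehat\beta_V)\le Q_N(\beta_0+N^{-1/2}\xi_N)
 =\|W_N-(\xi-\vartheta)^T\Delta\|_L^2+o_p(1),
\]
so $m'\le\mQ(\xi,L)$ almost surely. Applying this to a countable dense
subset of $\Gamma_V$, we find that $(\xi',L')$ minimizes the continuous
function $\mQ$ on $\Gamma_V$. By (\ref{eq:split}),
$(\xi',m')=(\xi_V,m_V)$. Every subsequential limit is thus the same
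function of $W$, which proves the convergence and its joint version.
\end{proof}

Let $\widehat\beta_N$ be the unrestricted estimator, and let
$\xi^*=\xi_{\R^q}$. We call the working structure {\em correct} if
$\Omega^{-1}=A^{-1/2}(\sum_j\alpha_jM_j)A^{-1/2}$ at $\beta_0$ for some
constants $\alpha_j$. The columns of $\Omega^{-1}\nabla\mu$ then lie in
$L_0$, and $\Delta(a)$ is the vector of their inner products with $a$.
Hence
\begin{equation}
 \label{eq:correct}
 \Delta(a)=0\quad\mbox{for all }a\perp L_0 .
\end{equation}

\begin{corollary}[Superefficiency]
Suppose that the working structure is correct and $\vartheta=0$. Then
$\sqrt N(\widehat\beta_N-\beta_0)\tod N(0,J_0^{-1})$ if and only if
$d_0=d$. If $d_0<d$, then $|\xi^*|_0\le|\zeta|_0$ and $E|\xi^*|_0^2<q$.
\end{corollary}

\begin{proof}
If $d_0=d$, the penalty $\Pi=\Pi_{\R^q}$ vanishes and $\xi^*=\zeta$. Let
$d_0<d$. By (\ref{eq:correct}) and Lemma \ref{lem:cone}(i), we have
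$\Pi(0)=0$ and $\Pi(c\xi)=\Pi(\xi)$ for $c>0$. Thus $c=1$ minimizes
$|c\xi^*-\zeta|_0^2$, which gives
$|\xi^*|_0^2=|\zeta|_0^2-|\zeta-\xi^*|_0^2$. By Lemma
\ref{lem:cone}(iii), $\Pi(\zeta)$ is $\chi^2_{d-d_0}$ conditionally on
$\zeta$. It exceeds $|\zeta|_0^2$ with positive probability. On that event
the criterion is smaller at $0$ than at $\zeta$, so $\xi^*\neq\zeta$. Hence
$E|\xi^*|_0^2<E|\zeta|_0^2=q$.
\end{proof}

\subsection{Testing under the Null and Local Alternatives}

Consider $H_0:\Lambda^T\beta=b$, where $\Lambda$ is $q\times p$ of rank $p$
and $\Lambda^T\beta_0=b$. The QIF test statistic is
$T_N=\min_{H_0}Q_N-\min_{\mB}Q_N$. Put $V=\ker\Lambda^T$ and
$T^\circ=\min_{\xi\in V}|\xi-\zeta|_0^2$. This variable has the limit law
found by PL, namely chi-squared with $p$ degrees of freedom and
noncentrality
$\vartheta^T\Lambda(\Lambda^TJ_0^{-1}\Lambda)^{-1}\Lambda^T\vartheta$.

\begin{corollary}[Asymptotic distribution of $T_N$]
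\label{cor:test}
We have $T_N\tod T=m_V-m_{\R^q}$. Moreover:
\begin{enumerate}
\item[(i)] if $d_0=d$, then $T=T^\circ$;
\item[(ii)] if $\dim L(\beta)=d_0$ for all $\beta\in H_0$ near $\beta_0$,
 then $T\le T^\circ$;
\item[(iii)] if $\vartheta=0$, then $T\le|\zeta|_0^2\sim\chi^2_q$.
\end{enumerate}
\end{corollary}

\begin{proof}
The convergence follows from Theorem \ref{thm:limit}, and always
$m_{\R^q}\ge R$. In (i) both penalties vanish. In (ii), $\Pi_V=0$ and so
$m_V=R+T^\circ$. In (iii), $\Pi_V(0)=0$ gives $m_V\le R+|\zeta|_0^2$.
\end{proof}

Thus the usual test is asymptotically valid, though possibly conservative,
when the rank is constant within the null hypothesis. Section
\ref{sec-ex} shows that otherwise the order $q$ in (iii) can be attained,
even with $p=1$.

\section{The Frozen QIF Test}
\label{sec-frozen}

The penalty arises because the minimization chooses $L$ together with
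$\beta$. Since Theorem \ref{thm:main} is uniform in $L$, the familiar
device of sample splitting removes it. Suppose that $N'$ further subjects
have been set aside, where $N'\to\infty$ and $N'/N\to0$.

\medskip
\noindent{\em Step 1.} Compute the QIF estimator $\check\beta$ from the
$N'$ reserved subjects.

\noindent{\em Step 2.} From the other $N$ subjects, form the QIF of the
scores $B(X_i,\check\beta)^Te_i(\beta)$, which is
$Q_N\{\beta,L(\check\beta)\}$.

\noindent{\em Step 3.} Minimize it over
$\{\beta\in\mB:|\beta-\check\beta|\le(N')^{-1/4}\}$ with and without the
constraint $H_0$. Let $\check T_N$ be the difference of the minima, with
$\check T_N=\infty$ if the constrained set is empty.

\begin{theorem}[Asymptotic distribution of $\check T_N$]
Let $\beta_N\to\beta_0$ at any rate, and suppose that
$\sqrt N(\Lambda^T\beta_N-b)\to\eta$. Every subsequential limit law of
$\check T_N$ is a mixture of noncentral $\chi^2_p$ laws with noncentralities
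at least $\eta^T(\Lambda^TJ_0^{-1}\Lambda)^{-1}\eta$, with equality if
$d_0=d$. The sequence is tight, and $\check T_N\tod\chi^2_p$ if $\eta=0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} at $\xi=0$ and Lemma \ref{lem:rate}, applied to the
reserved subjects, give $\check\beta-\beta_N=O_p\{(N')^{-1/2}\}$. With
probability tending to one, the set in Step 3 therefore lies in the
neighborhood $U$ of Lemma \ref{lem:rate}, and contains any given ball of
radius $O(N^{-1/2})$ around $\beta_N$. One such ball meets $H_0$. By
Theorem \ref{thm:main} both minima are $O_p(1)$, and by Lemma
\ref{lem:rate} both minimizers are within $O_p(N^{-1/2})$ of $\beta_N$.

Put $\check L=L(\check\beta)$ and $J=J(\check L)$. Lemma \ref{lem:cone}(i)
and compactness give $J\ge J_0-o_p(1)$, so the minimizers of the quadratic
in (\ref{eq:main}) are also $O_p(1)$. Therefore
\[
 \check T_N=\left|(\Lambda^TJ^{-1}\Lambda)^{-1/2}
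 \{\eta-\Lambda^TJ^{-1}Z_N(\check L)\}\right|^2+o_p(1).
\]
Every subsequence has a further subsequence along which $(W_N,\check L)$
converges in law to some $(W,L)$. Here $L\supset L_0$, and $L$ is
independent of $W$. Given $L$, the limit of $Z_N(\check L)$ is
$N\{0,J(L)\}$. So the limit of $\check T_N$ is conditionally $\chi^2_p$
with noncentrality $\eta^T\{\Lambda^TJ(L)^{-1}\Lambda\}^{-1}\eta$. It
remains to recall that $J(L)\ge J_0$, and that $L=L_0$ if $d_0=d$.
\end{proof}

\section{The Effect of the Exchangeable Basis on the QIF Test}
\label{sec-ex}

Let $n\ge2$, let $M_1$ be the identity, and let $M_2$ be the matrix of
ones. We use the logistic or Poisson model, so that $h'=v$, and a fixed
law. The covariates $u_1,\ldots,u_n$ of a subject are independent and
uniform on $[-1,1]$. In the designs below, Assumption \ref{as3} follows
from the first block of the score, because $h'>0$ and the regressors are
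linearly independent.

For a function $f$, write $[f]=\{f(u_t)\}_{t=1}^n=\bar f+\widetilde f$,
where every entry of $\bar f$ equals $n^{-1}\sum_tf(u_t)$. Let $\mP$ be the
span of the regressors, and let $w(u)$ be $v^{1/2}$ evaluated at the linear
predictor. The columns of $B$ belonging to a regressor $f$ are $[f]$ and
$n[f]-n[w^{-1}]\,\widetilde{wf}$, with the product taken entrywise.
Therefore
\begin{equation}
 \label{eq:exch}
 L(\beta)=\{[f]:f\in\mP\}+\{[w^{-1}]\,\widetilde{wf}:f\in\mP\}.
\end{equation}
When $w$ is constant, this is the sum of $\{\bar f:f\in\mP\}$ and
$\{\widetilde f:f\in\mP\}$. Each intercept then loses one dimension. If
$\Omega$ is constant and exchangeable, every $\bar f$ is orthogonal to
every $\widetilde g$, and $\langle\widetilde f,\widetilde g\rangle$ is
proportional to $\mathrm{cov}\{f(u_1),g(u_1)\}$. In particular, the Legendre
polynomials give orthogonal vectors
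$\widetilde P_1,\widetilde P_2,\widetilde P_3$.

\begin{theorem}[Testing a slope]
Let the linear predictor be $\gamma+\theta u_t$, in either model. Suppose
that the true slope is zero and that $\Omega$ is constant and exchangeable.
Then, for $H_0:\theta=0$,
\[
 T_N\tod\max(Z^2-G^2,0)\qquad\mbox{and}\qquad P(\widehat\theta_N=0)\to1/2,
\]
where $Z$ and $G$ are independent standard normal variables.
\end{theorem}

\begin{proof}
If $\theta=0$, then $L(\beta)=L_0$, which has dimension $3$. Put
$\ell=\frac12\log v$. In both models, $\ell''-(\ell')^2=-1/4$. With
$f=1-\ell'(\gamma)\theta u$, we obtain
\[
 w(u)f(u)/w(0)=1-\theta^2u^2/8+O(|\theta|^3)
\]
uniformly for bounded $\gamma$. By (\ref{eq:exch}), every limit of
$L(\beta)$ as $\beta\to\beta_0$ with $\theta\neq0$ contains
$\widetilde P_2$. As $r=4$, it equals $L_0\oplus\R\widetilde P_2$.

The working structure is correct, so $\Pi_V=0$ and
$\Pi_{\R^2}(\xi)=G^2\,1\{\xi_2\ne0\}$, where
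$G=W(\widetilde P_2)/\|\widetilde P_2\|$. Let $Z$ be $\zeta_2$ divided by
its standard deviation. Then $m_V=R+Z^2$ and $m_{\R^2}=R+\min(Z^2,G^2)$,
which gives the first claim. Near $\beta_0$, we have $\theta=0$ if and only
if $\dim L(\beta)=3$. By the proof of Theorem \ref{thm:limit}, every limit
of $L(\widehat\beta_N)$ is the space of a minimizer of $\mQ$. Almost
surely, this space has dimension $3$ exactly when $Z^2<G^2$. Since
dimension is continuous on $\mL$, the second claim follows.
\end{proof}

In the next model the rank also changes within the null hypothesis. Each
subject belongs to a center $c$, uniform on $\{1,\ldots,K\}$ and independent
of the $u_t$. The centers have separate intercepts and slopes and a common
curvature:
\begin{equation}
 \label{eq:center}
 \log\mu_t=\gamma_c+2\theta_cu_t+\psi(u_t^2-1/3),\qquad q=2K+1 .
\end{equation}

\begin{theorem}[Testing for curvature]
In the Poisson model (\ref{eq:center}), let the responses be independent
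Poisson variables with mean one, so that $\beta_0=0$. There is an absolute
constant $c_0>0$ such that the statistic for $H_0:\psi=0$ satisfies
\[
 \lim_{K\to\infty}\ \liminf_{N\to\infty}\ P(T_N>c_0K)=1 .
\]
In particular, the asymptotic level of the nominal $\chi^2_1$ test tends to
one as $K\to\infty$.
\end{theorem}

\begin{proof}
Let $1_c$ be the indicator of center $c$. Let $e_c$ and $e'_c$ be
$1_c\widetilde P_2$ and $1_c\widetilde P_3$, normalized in $\mH$, and put
$e=K^{-1/2}\sum_ce_c$. Formula (\ref{eq:exch}) applies with $f$ and $w$
depending also on $c$. Thus $L_0=L_*\oplus\R e$, where $L_*$ is spanned by
the $\bar f$, $f\in\mP$, and the $1_c\widetilde P_1$. It has dimension
$3K+1$. The vectors $e_c,e'_c$ are orthonormal and orthogonal to $L_*$.

Here $\Omega$ is the identity, the working structure is correct, and
$J_0=E\sum_tX_{1t}X_{1t}^T$ is diagonal. Let $\sigma^2$ be its entry for a
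slope. The variables $Z_c=\sigma\zeta_{\theta_c}$, $G_c=W(e_c)$ and
$G'_c=W(e'_c)$ are independent standard normal. (The vectors $e_c,e'_c$
belong to limiting spaces constructed below, and so to $\mA$.) By
(\ref{eq:split}) and (\ref{eq:correct}), if $\xi_\psi=0$ then
\begin{equation}
 \label{eq:cost}
 \mQ(\xi,L)\ge R_*+\sum_c(\sigma\xi_{\theta_c}-Z_c)^2+\|W\|^2_{L\ominus L_*},
\end{equation}
where $R_*=R-W(e)^2+(J_0)_{\psi\psi}\zeta_\psi^2$. Equality holds when
$\xi_{\gamma_c}=\zeta_{\gamma_c}$ for all $c$.

Take $f=1_c(1-\theta_cu)$. In center $c$ we have $w'/w=\theta_c+\psi u$, and
hence
\[
 (wf)'=w\,\{(\psi-\theta_c^2)u-\theta_c\psi u^2\}.
\]
As $\beta\to0$, $w\to1$ uniformly. So (\ref{eq:exch}) yields the following
rule. If the vector $(\psi-\theta_c^2,-\theta_c\psi)$ is nonzero and the
line it spans tends to the line through $(z_1,z_2)$, then every limit of
$L(\beta)$ contains $1_c(z_1\widetilde{u^2}/2+z_2\widetilde{u^3}/3)$. Modulo
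$L_*$, this vector equals $z_1k_1e_c+z_2k_2e'_c$ with fixed $k_1,k_2>0$.

{\em The restricted minimum.} Let $(\xi,L)\in\Gamma_V$. If
$\xi_{\theta_c}\ne0$, the rule with $\psi=0$ shows that $e_c\in L$. If
$\xi_{\theta_c}=0$, the sum in (\ref{eq:cost}) contains $Z_c^2$. Hence
\begin{equation}
 \label{eq:lower}
 m_V\ge R_*+\sum_c\min(Z_c^2,G_c^2).
\end{equation}

{\em The unrestricted minimum.} Fix $\tau>0$. Put
$\mC=\{c:(|Z_c|-\tau)^2<G_c^2\}$ and $s_c=\mathrm{sign}(Z_c)\tau/\sigma$.
We may suppose that $\mC$ is not empty, since this has probability tending
to one as $K\to\infty$. Consider, as $\epsilon\downarrow0$, the path
\[
 \gamma_c=\epsilon\zeta_{\gamma_c},\qquad
 \psi=\epsilon^2\tau^2/\sigma^2,\qquad
 \theta_c=\begin{cases}\epsilon s_c+\epsilon^2y_c,&c\in\mC,\\
 \epsilon Z_c/\sigma,&c\notin\mC.\end{cases}
\]
Its tangent $\xi$ has $\xi_\psi=0$. For $c\notin\mC$, we have
$|Z_c|\neq\tau$ almost surely, and the rule gives the vector $e_c$. For
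$c\in\mC$,
\[
 (\psi-\theta_c^2,\,-\theta_c\psi)=-s_c\epsilon^3(2y_c,\,s_c^2)+O(\epsilon^4).
\]
By the choice of $y_c$, the rule can therefore produce any line in the
plane of $e_c,e'_c$ other than $\R e_c$. We choose the line of
$f_c=G'_ce_c-G_ce'_c$, for which $W(f_c)=0$.

The vectors $e$, $e_c$ $(c\notin\mC)$ and $f_c$ $(c\in\mC)$ are linearly
independent. Together with $L_*$ they span a space of dimension $4K+2=r$,
which must be the limit $L$ along the path. The component of $\sqrt K\,e$
orthogonal to the other $K$ vectors is
$\sum_{c\in\mC}G_c(G_ce_c+G'_ce'_c)/\{G_c^2+(G'_c)^2\}$. Consequently,
\[
 \|W\|^2_{L\ominus L_*}=\sum_{c\notin\mC}G_c^2+E_K,\qquad
 E_K=\frac{(\sum_{c\in\mC}G_c)^2}{\sum_{c\in\mC}G_c^2/\{G_c^2+(G'_c)^2\}} .
\]
The variables $G_c1\{c\in\mC\}$ are independent and identically distributed,
and have mean zero by symmetry. Hence $E_K=O_p(1)$ as $K\to\infty$. The case
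of equality in (\ref{eq:cost}), together with (\ref{eq:lower}), gives
\[
 T\ge\sum_c\left[\min(Z_c^2,G_c^2)-\min\{(|Z_c|-\tau)^2,G_c^2\}\right]-E_K .
\]
Let $\phi(\tau)$ be the mean of a summand. Then $\phi(0)=0$, and dominated
convergence gives $\phi'(0)=2E[|Z_1|1\{|Z_1|<|G_1|\}]>0$. Fix $\tau>0$ with
$\phi(\tau)>0$ and put $c_0=\phi(\tau)/2$. The law of large numbers gives
$P(T>c_0K)\to1$. Corollary \ref{cor:test} and the portmanteau theorem
complete the proof.
\end{proof}

\section{Conclusions}

For analytic models, the large-sample theory of the QIF needs no condition
on the rank of the score covariance matrix. The single quadratic of PL is
replaced by a compact family of quadratics, and the classical approximation
is recovered exactly when the rank is locally constant. Where the rank
drops, a generalized inverse makes the QIF well defined but does not
preserve its usual limit laws. The estimator can be superefficient, and the
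test can be either conservative or severely liberal. Freezing the matrix $B$
at an independent pilot estimate restores the chi-squared calibration.

These results concern exact generalized inverses and exact global minima.
Software that discards small eigenvalues, or that stops at a local minimum,
computes a different statistic, which we have not analyzed. We have also not
treated singular covariance matrices for links that are smooth but not
analytic.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andrews, D. W. K. and Guggenberger, P. (2019). Identification- and
singularity-robust inference for moment condition models. {\em Quantitative
Economics}, 10, 1703--1746.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic
sets. {\em Publ.\ Math.\ IH\'ES}, 67, 5--42.
\item Drton, M. (2009). Likelihood ratio tests and singularities. {\em Ann.\
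Statist.}, 37, 979--1012.
\item Frisch, J. (1967). Points de platitude d'un morphisme d'espaces
analytiques complexes. {\em Invent.\ Math.}, 4, 118--138.
\item Grant, N. (2013). Identification robust inference with singular
variance. Economics Discussion Paper EDP-1315, University of Manchester.
\item Grant, N. L. and Smith, R. J. (2019). Generalised Anderson--Rubin
statistic based inference in the presence of a singular moment variance
matrix. cemmap Working Paper CWP05/19.
\item Hansen, L. P. (1982). Large sample properties of generalized method of
moments estimators. {\em Econometrica}, 50, 1029--1054.
\item Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample
properties of some alternative GMM estimators. {\em J.\ Bus.\ Econom.\
Statist.}, 14, 262--280.
\item Hironaka, H. (1964). Resolution of singularities of an algebraic
variety over a field of characteristic zero, I, II. {\em Ann.\ of Math.}, 79,
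109--326.
\item Lian, H. (2016). On invertibility of the C-matrix in quadratic
inference functions. {\em Stat}, 5, 279--285.
\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. {\em Biometrika}, 73, 13--22.
\item Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests
under loss of identifiability. {\em Ann.\ Statist.}, 31, 807--832.
\item \L ojasiewicz, S. (1965). {\em Ensembles semi-analytiques}. IH\'ES,
Bures-sur-Yvette.
\item Moreira, M. J., Newey, W. K. and Sharifvaghefi, M. (2026). An algebraic
approach to continuously updating GMM: estimation and inference.
arXiv:2609.36445.
\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM
and generalized empirical likelihood estimators. {\em Econometrica}, 72,
219--255.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of
optimization estimators. {\em Econometrica}, 57, 1027--1057.
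\item Pe\~naranda, F. and Sentana, E. (2012). Spanning tests in return and
stochastic discount factor mean-variance frontiers: a unifying approach. {\em
J.\ Econometrics}, 170, 303--324.
\item Pilla, R. S. and Loader, C. (2005). On large-sample estimation and
testing via quadratic inference functions for correlated data.
arXiv:math/0505360.
\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised
estimating equations using quadratic inference functions. {\em Biometrika},
87, 823--836.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence
and Empirical Processes}. Springer, New York.
\item Watanabe, S. (2009). {\em Algebraic Geometry and Statistical Learning
Theory}. Cambridge University Press.
\end{list}

\end{document}
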